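# A Short Proof of Recursive Feasibility for Adaptive Output Feedback Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive feasibility of model predictive control (MPC) needs care when both the state and the prediction model come from an adaptive observer. Dey, Dhar and Bhasin established it for a homothetic tube controller acting on a constrained single-input single-output linear plant. In this paper, we give a shorter proof for the same controller. The hypotheses are those of the original proof: a known parameter polytope containing the estimates, an invariant bound on the state estimation error, and a robustly invariant terminal set with an admissible feedback. The idea is to insert the updated model into the old tube before shifting it. This gives one inclusion, whose first row locates the new state estimate and whose other rows are the dynamic constraints of the next problem. No analysis of prediction errors is needed.

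## I. Introduction

Model predictive control (MPC) enforces hard constraints by solving a constrained optimal control problem (COCP) at every sampling instant [1]. The controller is well defined only if each solution leaves the next problem solvable. With an exact model and a measured state, one proves this by discarding the first step of the plan and appending a terminal step [2]. With an adaptive observer, two questions come up. Does the new state estimate land where the old plan allows? Is the rest of the plan valid for the new model?

Under state feedback, tube MPC deals with disturbances by planning sets and interpolating between inputs attached to their vertices [3]. Tubes are combined with shrinking parameter sets in [4], and an updated point estimate is used for prediction in [5]. Very short feasibility proofs exist for abstract tube schemes [6, Thm. 1], [7, Sec. 3]. They assume that the state is measured, that the predicted sets contain its successor, and that the prediction map is fixed or shrinks with time. The answers to both questions are thus built into their hypotheses.

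For output feedback with a known model, [8] tightens the constraints by an invariant set for the estimation error. Dey, Dhar and Bhasin [9] carry this over to unknown parameters in their adaptive output feedback MPC (AOFMPC). Their main theorem is its recursive feasibility. They treat the first question by introducing a multi-step prediction uncertainty, bounding it with a telescoping sum, and running an induction along the horizon. They treat the second by a separate calculation with Pontryagin differences. We know of no other proof for this controller. The extension in [10] keeps both the prediction uncertainty and the lemma over the horizon, while [11] changes the controller and relies on a backup solution.

In this paper, we prove the theorem of [9] by showing that the two questions have the same answer. The observer step from $t$ to $t+1$ uses the parameter estimate of time $t+1$, and so does the next COCP. We therefore rewrite the old tube for that estimate once, at the price of one layer of its safety margin, and read off both conclusions. The hypotheses are Assumptions 1–3 below, all of which are used in [9]; Remark 2 spells out two terminal conditions that are implicit there.

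The controller and its margins are due to [9]. Shifting, vertex interpolation and error-set tightening are standard [2], [3], [8], and the role of nested predictions is made explicit in [6]. Our contribution is the reduction of the proof to the single inclusion (12).

*Notations:* $\oplus$ is the Minkowski sum, with $g\oplus\mathbb A\triangleq\{g\}\oplus\mathbb A$ for a vector $g$. The Pontryagin difference is $\mathbb A\ominus\mathbb B\triangleq\{g\mid g\oplus\mathbb B\subseteq\mathbb A\}$. The integers from $g$ to $h$ form the set $\mathbb I_g^h$, and $[x;u]$ is a stacked column vector. For a set of matrices $\mathbb M$ and a set of vectors $\mathbb A$, we write $\mathbb M\mathbb A\triangleq\{Mg\mid M\in\mathbb M,\ g\in\mathbb A\}$.

## II. Problem Formulation

The plant and its constraints are

$$x_{t+1}=Ax_t+bu_t,\qquad y_t=cx_t, \tag{1}$$

$$x_t\in\mathcal X,\qquad u_t\in\mathcal U, \tag{2}$$

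where $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R$ are compact convex polytopes containing the origin. The controller sees only the scalars $u_t$ and $y_t$.

**Assumption 1.** The plant (1) is in observable canonical form, and its parameter $\psi\triangleq[A\;\;b]$ lies in a known polytope $\Psi$.

Thus $y_t$ is the first entry of $x_t$, and only the first column of $A$ and the vector $b$ are unknown. We write $\widetilde\Psi\triangleq\{\psi'-\psi''\mid\psi',\psi''\in\Psi\}$.

## III. Adaptive Observer for State and Parameter Estimation

Fix a Schur stable matrix $F$ that agrees with $A$ outside the first column. The estimates $\hat\psi_t=[\hat A_t\;\;\hat b_t]$ also have the canonical structure. In [9] they come from projected recursive least squares. We allow any update law with

$$\hat\psi_t\in\Psi\qquad\forall t\in\mathbb I_0^\infty. \tag{3}$$

The observer is

$$\hat x_{t+1}=F\hat x_t+(\hat A_{t+1}-F)x_t+\hat b_{t+1}u_t,$$

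in which the middle term depends on $x_t$ only through $y_t$. With $\tilde x_t\triangleq x_t-\hat x_t$, this equation and (1) give

$$\hat x_{t+1}=\hat\psi_{t+1}[\hat x_t;u_t]+(\hat A_{t+1}-F)\tilde x_t, \tag{4}$$

$$\tilde x_{t+1}=F\tilde x_t+(\psi-\hat\psi_{t+1})[x_t;u_t]. \tag{5}$$

## IV. Adaptive Output Feedback MPC

Subsections A–E describe the controller of [9]. Subsection F contains the proof.

### A. An invariant set for the state estimation errors

**Assumption 2.** A known compact convex set $\mathbb W_0$ contains $0$ and $\tilde x_0$, and $F\mathbb W_0\subseteq\mathbb W_0$.

Let $\Omega_1\triangleq\widetilde\Psi(\mathcal X\times\mathcal U)$. The designer chooses a set $\Omega_{oa}\ni0$ with $F\Omega_{oa}\oplus\Omega_1\subseteq\Omega_{oa}$, for instance by the method of [12], and puts

$$\mathbb W_{oa}\triangleq\mathbb W_0\oplus\Omega_{oa},\qquad\widehat{\mathcal X}\triangleq\mathcal X\ominus\mathbb W_{oa}. \tag{6}$$

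Then $\tilde x_0\in\mathbb W_{oa}$, and adding the two invariance relations gives

$$F\mathbb W_{oa}\oplus\Omega_1\subseteq\mathbb W_{oa}. \tag{7}$$

### B. Sets for the margins

Let $\Omega_3\triangleq\widetilde\Psi(\widehat{\mathcal X}\times\mathcal U)$, and define

$$E_0\triangleq\{(\hat A-F)w\mid[\hat A\;\;\hat b]\in\Psi,\ w\in\mathbb W_{oa}\},\qquad E_{i+1}\triangleq E_i\oplus\Omega_3. \tag{8}$$

The set called $\Omega_2$ in [9] is $E_1$, so the margin $\Omega_2\oplus i\Omega_3$ used there is $E_{i+1}$.

**Remark 1.** We read $i\Omega_3$ as an $i$-fold sum. Reading it as a dilation gives the same controller. Indeed, the two sets have the same convex hull, and the design only ever requires a translate of a margin to lie in a convex set.

### C. Tubes for state estimate and control input

Fix a horizon $N\ge1$ and a polytope $D=\operatorname{conv}\{d^1,\dots,d^j\}$ containing the origin. A *tube section* is a set

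$$S=\beta\oplus\alpha D,\qquad\beta\in\mathbb R^n,\quad\alpha\ge0, \tag{9}$$

with vertices $s^k=\beta+\alpha d^k$. At time $t$ the controller selects sections $S_{0|t},\dots,S_{N|t}$. For $i<N$ it also selects an input $u^k_{i|t}$ for each vertex $s^k_{i|t}$. We write $z^k_{i|t}\triangleq[s^k_{i|t};u^k_{i|t}]$.

### D. Characterization of the Terminal Set

**Assumption 3.** There are a tube section $\widehat{\mathcal X}_T\subseteq\widehat{\mathcal X}$ and a gain $K$ such that, for all $s\in\widehat{\mathcal X}_T$ and $\hat\psi\in\Psi$,

$$Ks\in\mathcal U,\qquad\hat\psi[s;Ks]\oplus E_N\subseteq\widehat{\mathcal X}_T. \tag{10}$$

**Remark 2.** In [9, Assumption 4 and (24)], the terminal set $\widehat{\mathcal X}_T=\xi D$ satisfies $(\hat A+\hat bK)\widehat{\mathcal X}_T\subseteq\lambda\widehat{\mathcal X}_T\subseteq\widehat{\mathcal X}_T\ominus E_N$. This implies the inclusion in (10). The candidate solution [9, (26)] uses $\widehat{\mathcal X}_T$ as a tube section and $K\widehat{\mathcal X}_T$ as a set of admissible inputs, and Assumption 3 states these two requirements explicitly. The Lyapunov inequality also assumed in [9] is not needed for feasibility.

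### E. Reformulated COCP for AOFMPC

The COCP, called $\mathbb{OP}2$ in [9], minimizes a quadratic function of the vertices and their inputs. Its constraints are, for all $i\in\mathbb I_0^{N-1}$ and $k\in\mathbb I_1^j$,

$$S_{0|t}=\{\hat x_t\},\qquad u^1_{0|t}=\dots=u^j_{0|t}, \tag{11a}$$

$$S_{i|t}\subseteq\widehat{\mathcal X},\qquad u^k_{i|t}\in\mathcal U, \tag{11b}$$

$$S_{N|t}\subseteq\widehat{\mathcal X}_T, \tag{11c}$$

$$\hat\psi_t z^k_{i|t}\oplus E_{i+1}\subseteq S_{i+1|t}. \tag{11d}$$

These are [9, (25a)–(25d)] with the definition of $\ominus$ written out. The feasible vertices and inputs form a compact set, so a minimizer exists whenever the COCP is feasible.

**Algorithm 1 (AOFMPC).** At each time $t$:

1. Choose a feasible point of (11), and stop if there is none. In [9] a minimizer is chosen.
2. Apply $u_t=u^1_{0|t}$ to the plant.
3. Update $\hat\psi_{t+1}\in\Psi$, and compute $\hat x_{t+1}$ from the observer.

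### F. Recursive Feasibility and Boundedness

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that at some time $t$ the COCP is feasible and $\tilde x_t\in\mathbb W_{oa}$. Then, under Algorithm 1, both properties hold at all later times. In a run of Algorithm 1 started at time $0$, the condition on $\tilde x_t$ is automatic, so feasibility at any one time implies feasibility at all later times.*

*Proof.* Take the feasible point chosen at time $t$ and drop "$|t$" from the subscripts. Extend it by $u_N^k\triangleq Ks_N^k$, $z_N^k\triangleq[s_N^k;u_N^k]$ and $S_{N+1}\triangleq\widehat{\mathcal X}_T$. Then

$$\boxed{\ \hat\psi_{t+1}z_i^k\oplus E_i\subseteq S_{i+1}\qquad\forall(i,k)\in\mathbb I_0^N\times\mathbb I_1^j.\ } \tag{12}$$

For $i<N$ this follows from (11d), because $(\hat\psi_{t+1}-\hat\psi_t)z_i^k\in\Omega_3$ by (3) and (11b), and $\Omega_3\oplus E_i=E_{i+1}$. For $i=N$ it follows from (11c) and (10).

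Row $i=0$ of (12) gives $\hat x_{t+1}\in S_1$, since $z_0^k=[\hat x_t;u_t]$ and the last term of (4) lies in $E_0$.

Rows $i=1,\dots,N$ are exactly (11d) at time $t+1$ for the tube $S_1,\dots,S_{N+1}$. This tube satisfies (11b) and (11c) by the old constraints and Assumption 3. To meet (11a), write $\hat x_{t+1}=\sum_l\tau_ls_1^l$ as a convex combination, and replace $S_1$ by $\{\hat x_{t+1}\}$ and every $z_1^k$ by $\sum_l\tau_lz_1^l$. As $\mathcal U$ and $S_2$ are convex, no constraint is lost. So the COCP is feasible at time $t+1$.

Finally, $x_t\in\widehat{\mathcal X}\oplus\mathbb W_{oa}\subseteq\mathcal X$ and $u_t\in\mathcal U$, so (5) and (7) give $\tilde x_{t+1}\in\mathbb W_{oa}$. Induction on time proves the first assertion. Starting the induction from $\tilde x_0\in\mathbb W_{oa}$ proves the second. ∎

This contains [9, Thm. 1], where $\tilde x_t\in\mathbb W_{oa}$ is in force at all times by [9, (17)]. The closed-loop bounds of [9] now follow from the theorem.

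**Corollary 1.** *Let Assumptions 1–3 hold and let the COCP be feasible at time $0$. Under Algorithm 1, the constraints (2) always hold, and $x_t$, $\hat x_t$, $u_t$ and $\hat\psi_t$ are bounded. Moreover, for all $t,i\in\mathbb I_0^\infty$,*

$$x_{t+1}\in S_{1|t}\oplus\mathbb W_{oa},\qquad\hat x_{t+i+1}-\hat\psi_t[\hat x_{t+i};u_{t+i}]\in E_1. \tag{13}$$

*Proof.* The proof of Theorem 1 gives (2), $\hat x_{t+1}\in S_{1|t}$ and $\tilde x_{t+1}\in\mathbb W_{oa}$. Boundedness follows from (2), (3) and $\hat x_t\in\widehat{\mathcal X}\subseteq\mathcal X$. By (4), the difference in (13) is the sum of an element of $E_0$ and the vector $(\hat\psi_{t+i+1}-\hat\psi_t)[\hat x_{t+i};u_{t+i}]\in\Omega_3$. ∎

**Remark 3.** The difference in (13) is the prediction uncertainty of [9], which is bounded there by $E_{i+1}\supseteq E_1$. Corollary 1 shows that the bound need not grow with $i$. The growing margins in (11d) serve another purpose, visible in (12): each model update uses up one copy of $\Omega_3$, and the margin $E_0$ that is left at the end covers the observer step.

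**Remark 4.** Table I compares the two proofs. Both shift the old tube. The argument of [9] accounts for the parameter update twice, first in the prediction uncertainty and again in the shifted constraints. This remains so even if its Lemma 2 is cut down to the first step of the horizon. Here the update is handled once, and the case $N=1$ needs no separate reading.

**Table I.** Steps of the proof in [9] and their counterparts.

| In [9] | Here |
|---|---|
| Unrolled error recursion, (16)–(17) | One-step invariance (7) |
| Prediction uncertainty and telescoping sum, (19)–(21) | Not needed |
| Induction along the horizon, Lemma 2 and Corollary 1 | Not needed; row $0$ of (12) locates $\hat x_{t+1}$ |
| Calculation with Pontryagin differences for the shifted tube | Rows $1,\dots,N$ of the same inclusion |

## V. Numerical Example

A scalar example lets one check (12) by hand. Take $b=c=1$, $A\in[0.9,1]$, $F=0$, $\mathcal X=[-100,100]$, $\mathcal U=[-45,45]$ and $\mathbb W_0=\{0\}$. With $\Omega_{oa}=\Omega_1=[-10,10]$, we get $\widehat{\mathcal X}=[-90,90]$ and $E_i=[-10-9i,\,10+9i]$. Assumption 3 holds for $N=2$, $D=[-1,1]$, $K=-1$ and $\widehat{\mathcal X}_T=[-45,45]$.

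Let $\hat x_t=90$ and $\hat A_t=0.9$, and let the estimate jump to $\hat A_{t+1}=1$. Table II shows a feasible tube with $S_1=[22,60]$ and $S_2=\widehat{\mathcal X}_T$, before and after the jump. If $x_t=100$, then $\hat x_{t+1}=60$, so the margin in row $0$ is used in full.

**Table II.** The tube under the old and the new model.

| $i$ | $z_i^k$ | $\hat\psi_tz_i^k\oplus E_{i+1}$ | $\hat\psi_{t+1}z_i^k\oplus E_i$ | $S_{i+1}$ |
|---|---|---|---|---|
| 0 | $[90;-40]$ | $[22,60]$ | $[40,60]$ | $[22,60]$ |
| 1 | $[22;-20]$ | $[-28.2,27.8]$ | $[-17,21]$ | $[-45,45]$ |
| 1 | $[60;-40]$ | $[-14,42]$ | $[1,39]$ | $[-45,45]$ |
| 2 | $\pm[45;-45]$ | not imposed | $[-28,28]$ | $[-45,45]$ |

A second example shows that the condition $K\widehat{\mathcal X}_T\subseteq\mathcal U$ of Remark 2 cannot be dropped. Take the known plant $x_{t+1}=2x_t+u_t$ with $F=0$, $\mathbb W_{oa}=\{0\}$, $\mathcal X=\widehat{\mathcal X}_T=[-4,4]$, $\mathcal U=[-1,1]$, $K=-2$ and $N=1$. Every other hypothesis holds, and the COCP is feasible at $\hat x_0=x_0=2$. However, admissible inputs give $x_1\ge3$ and then $x_2\ge5$, so the COCP is infeasible at time $1$.

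## VI. Conclusion

Under Assumptions 1–3, recursive feasibility of the AOFMPC of [9] follows from one inclusion, one convex combination and the invariance of the error set. Updating the model before shifting the tube makes the observer step the first row of that inclusion, which removes the analysis of prediction errors. The proof covers any choice of feasible points and any update law that keeps the estimates in $\Psi$. It yields constraint satisfaction and boundedness, and makes no claim about convergence.
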